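\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Invertibility of the TKF model from\\ four sequence lengths per taxon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fixed number of loci evolving under the TKF91 model on a large
uniformly random tree, when only the lengths of the sequences at the leaves
are observed. For long sequences, we show that almost all quartet topologies
and path lengths can be recovered if and only if there are (a) at least four
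loci, when the sampling dates of the leaves are known, (b) at least eight
loci, when they are not. The proof of (a) also shows that super-Brownian
motion determines its genealogy in the critical dimension four.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurring problem in mathematical phylogenetics is to decide how much of the
data may be thrown away before the tree is lost. If sequences evolve by
insertions and deletions, then even their lengths carry a trace of their
history. Suppose that $m$ loci have evolved independently on a tree with $n$
leaves. For each leaf we are given nothing but the $m$ sequence lengths, and
possibly the time at which the leaf was sampled. How large must $m$ be for the
tree to be recovered?

The question goes back to Thatte \cite{thatte}, who studied the model of
Thorne, Kishino and Felsenstein \cite{tkf}, known as TKF91. Following a
suggestion of Steel, he argued that the lengths at a single locus determine
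the tree once the sequences are long enough. Fan, Legried and Roch \cite{flr}
showed that this has to be read as a statement about the {\em distribution} of
the lengths. From one observed pair of lengths, however large, an evolutionary
distance cannot be estimated consistently. Identifiability from the
distribution was extended to an arbitrary ancestral sequence by Xue, Legried
and Fan \cite{xlf}. But to learn a distribution one needs $m\to\infty$.

The amount of data per taxon also grows in the results that use the letters of
the sequences. Erd\H{o}s, Steel, Sz\'ekely and Warnow \cite{essw} proved that
a power of $\log n$ aligned sites suffices for a uniformly random tree.
Guarantees in the presence of insertions and deletions were obtained by
Daskalakis and Roch \cite{dr} and by Ganesh and Zhang \cite{gz}. A bounded
number $m$ of nucleotide sites cannot give even an approximately correct
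uniform tree. Indeed, four random leaves then carry identical data with
probability at least $4^{-3m}-o(1)$, in which case their three topologies are
equally likely. Dense taxon sampling is known to help with alignment under the
TKF91 model \cite{lr}, but there the tree is given.

Here we show that a bounded number of {\em lengths} is enough, and we find the
number exactly. As in \cite{essw}, the topology is uniformly random. The edge
lengths are independent and exponential. The leaves therefore lie at different
distances from the root, as they do for a pathogen sampled over time, and we
call this distance the {\em date} of a leaf. An estimator of the tree is
called {\em consistent} if, as $n\to\infty$, it gives four random leaves their
true unrooted topology with probability tending to one, and the ratio of the
estimated to the true distance between two random leaves tends to one in
probability.

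\begin{thm}
\label{thm:main}
Let $m$ be fixed and the insertion and deletion rates be known, and let the
expected sequence lengths grow sufficiently fast with $n$.
\begin{enumerate}
\item[(a)] A consistent estimator based on the sequence lengths and the dates
exists if and only if $m\geq 4$.
\item[(b)] A consistent estimator based on the sequence lengths alone exists
if and only if $m\geq 8$.
\end{enumerate}
\end{thm}

For the positive statements, expected lengths of larger order than $\sqrt n$
are enough. In (a), any prescribed accuracy is reached by a simple algorithm
in quadratic time. Below the thresholds, every estimator gets a fixed positive
fraction of the quartets wrong on average, whatever the number of taxa.

After rescaling, the tree and the lengths converge to Brownian motion in
$\R^m$ indexed by Aldous's continuum random tree. The closest earlier results
concern this limit. One of them is the following, which Croydon \cite{croydon}
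derived from work of Dawson, Iscoe and Perkins \cite{dip} and used to recover
the tree from its image.

\begin{lem}
\label{lem:injective}
If $m\geq 8$, then Brownian motion in $\R^m$ indexed by the continuum random
tree is almost surely an injective map.
\end{lem}

The sufficiency of eight loci is a short deduction from this lemma. The other
result is due to Barlow and Perkins \cite{bp}. With dates, the limit of the
data is a super-Brownian motion. They proved that this process determines its
genealogy (the historical process) in dimensions $m\geq5$, and they outlined a
proof that it does not in dimensions $m\leq3$. Dimension four is not decided
in their paper, and we know of no later work that decides it.

Our main contributions are thus the two statements that make the thresholds
exact. The first is recovery from four loci with dates, which includes the
missing case of the theorem of Barlow and Perkins. The second is the
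impossibility of recovery from seven loci without dates. The argument for the
second also gives a complete proof, on finite trees, for three loci with
dates.

Section~\ref{sec:model} describes the model and its Brownian limit. Recovery
with dates is proved in Section~\ref{sec:dated}, and recovery without dates in
Section~\ref{sec:undated}. Section~\ref{sec:fewer} contains both impossibility
results, and Section~\ref{sec:discussion} lists some open questions. An
analytic lemma is proved in the appendix.

\section{The TKF91 model on a random tree}
\label{sec:model}

Under the TKF91 model the length $L$ of a sequence is itself a Markov chain.
It increases by one at rate $\lambda(L+1)$ and decreases by one at rate
$\mu L$, where $\lambda<\mu$. Its equilibrium is geometric with mean
$\lambda/(\mu-\lambda)$. We allow locus $j$ its own rates $\lambda_j,\mu_j$
and mean length $\bar L_j$, and write $\bar L=\min_j\bar L_j$. The $\mu_j$ are
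fixed, so long sequences correspond to $\lambda_j\uparrow\mu_j$. The rates are
known to the estimator, which may be randomized.

The tree $T_n$ has a root $0$ of degree one, leaves $1,\dots,n$, and internal
vertices of degree three. Its topology is uniform, and its $2n-1$ edge lengths
are independent exponential variables of mean one. Equivalently, $T_n$ is the
genealogy of a population in which each lineage splits at rate $1/2$ and is
sampled and removed at rate $1/2$, conditioned on $n$ samples. The loci start
in equilibrium at the root and evolve independently on $T_n$. We write
$L_{vj}$ for the length of locus $j$ at the vertex $v$.

\subsection*{The Brownian tree}

We recall four standard facts. The first is from \cite{aldous}. For the
others, and for the continuity of $Z$, see \cite{legall,dlg}. Throughout,
$p_t(x,z)$ is the transition density of standard Brownian motion in $\R^m$ and
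$P_t$ is its semigroup.

\medskip\noindent
{\bf (B1)} There is a random compact rooted real tree $\T$, with metric $d$,
carrying a probability measure $\nu$ of full support, with the following
property. Draw points $1,2,\dots$ independently from $\nu$, and let $R_k$ be
the subtree spanned by the root and $1,\dots,k$. Then $R_k$ has the same
possible topologies as $T_k$. The joint density of each topology and its
$2k-1$ edge lengths is
\begin{equation}
\label{eq:aldous}
S e^{-S^2/2},\qquad S=\text{the sum of the edge lengths}.
\end{equation}

\medskip
Let $h$ denote the height, that is, the distance from the root. Given $\T$,
let $Z:\T\to\R^m$ be Brownian motion indexed by $\T$. This is the continuous
centred Gaussian function, zero at the root, whose coordinates are independent
and have increments of variance $d(\cdot,\cdot)$. The compact set
$\{(h(\sigma),Z_\sigma):\sigma\in\T\}$ is called the {\em graph} of the tree.

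Now multiply $d$ by $c$, multiply $\nu$ by $c^2$, and replace $Z$ by
$x+\sqrt c\,Z$. Mixing over $c>0$ with a suitable constant multiple of the
measure $c^{-2}dc$ gives the $\sigma$-finite excursion measure $\N_x$.

\medskip\noindent
{\bf (B2)} Under $\N_x$, the image of $\nu$ under $(h,Z)$ is $dt\,X_t(dz)$ for
a weakly continuous family $(X_t)_{t>0}$ of finite measures, and
$\N_x[X_t(dz)]=p_t(x,z)\,dz$. For each $\varepsilon>0$, the trees whose graph
has diameter more than $\varepsilon$ have finite $\N_x$-measure.

\medskip
A {\em forest started from} a finite measure $\pi$ is a Poisson collection of
trees with intensity $\int\pi(dx)\N_x$. For a forest we write $X_0=\pi$, and
$X_t$ denotes the sum of the measures of its trees. This process is
super-Brownian motion.

\medskip\noindent
{\bf (B3)} Under $\N_x$, given the part of the tree below a height $s>0$, the
subtrees above that height form a forest started from $X_s$.

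\medskip\noindent
{\bf (B4)} There is a constant $\kappa>0$ such that, for every smooth
compactly supported $\varphi\geq0$ on $\R\times\R^m$, the function
$v(t,x)=\N_x[1-\exp(-\int\varphi(t+h,Z)\,d\nu)]$ satisfies
\[
v(t,\cdot)=\int_t^\infty
P_{u-t}\bigl(\varphi(u,\cdot)-\kappa v(u,\cdot)^2\bigr)\,du .
\]

\begin{lem}
\label{lem:scale}
The tree $T_n$ is distributed as $R_n$ with all edge lengths multiplied by an
independent variable $C_n>0$, where $C_n^2$ is chi-squared with $2n-1$ degrees
of freedom.
\end{lem}

\begin{proof}
The density of $C_n$ is proportional to $c^{2n-2}e^{-c^2/2}$. By
(\ref{eq:aldous}), the density of the rescaled tree is proportional to
\[
\int_0^\infty c^{-(2n-1)}\,\frac Sc\,e^{-S^2/(2c^2)}\,c^{2n-2}e^{-c^2/2}\,dc
=\int_0^\infty e^{-u^2/2-S^2/(2u^2)}\,du=\sqrt{\pi/2}\;e^{-S}.\qedhere
\]
\end{proof}

\subsection*{Lengths as Brownian coordinates}

Put $a_n=\sqrt{2n}$. To the leaf $i$ we attach a scaled date $t_i$ and a
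vector $x_i\in\R^m$, defined by
\begin{equation}
\label{eq:data}
t_i=\frac{\text{date of } i}{a_n},\qquad
x_{ij}=\frac{L_{ij}-L_{1j}}{\sqrt{2\mu_j a_n (L_{1j}+1)}} .
\end{equation}
The second part of the next lemma is a version for trees of the normal
approximation that underlies \cite{flr}.

\begin{lem}
\label{lem:lengths}
\begin{enumerate}
\item[(a)] Let $n\to\infty$ and $\bar L/\sqrt n\to\infty$. For each $k$, the
subtree of $T_n$ spanned by $0,1,\dots,k$ with lengths divided by $a_n$,
together with $(x_i)_{i\leq k}$, converges in distribution to $R_k$ together
with $(Z_i-Z_1)_{i\leq k}$.
\item[(b)] Let $n$ be fixed and $\bar L\to\infty$. Let $U_{ij}$ be independent
and uniform on $[0,1)$. Given $T_n$ and the root lengths, consider the law of
the array
\[
\bigl((L_{ij}+U_{ij}-L_{0j})/\sqrt{2\mu_j(L_{0j}+1)}\,\bigr)_{i\leq n,\,j\leq m}.
\]
Its total variation distance from the law of the leaf values of Brownian
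motion on $T_n$ tends to zero in probability.
\end{enumerate}
\end{lem}

\begin{proof}
The loci are independent, so we treat one of them and drop the index $j$.
Since $L_0/\bar L$ converges to an exponential variable, we may assume that it
stays in a compact subset of $(0,\infty)$.

(a) The subtree converges by Lemma~\ref{lem:scale}, because $C_n/a_n\to1$.
Along a path, $L$ has jumps of size one and drift $\lambda-(\mu-\lambda)L$,
and the predictable quadratic variation of its martingale part grows at rate
$\lambda+(\lambda+\mu)L$. While $L\leq2L_0$, the drift is $O(1)$ and this rate
is $O(\bar L)$. Over a time $O(a_n)$ the length therefore changes by
$O(a_n+\sqrt{\bar La_n})=o(\bar L)$ in probability, so the rate remains
$2\mu L_0(1+o(1))$. Divide time by $a_n$ and $L-L_0$ by $\sqrt{2\mu L_0a_n}$.
The drift and the jumps vanish in the limit, and the martingale central limit
theorem gives a standard Brownian motion. We apply this successively to the
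edges of the subtree, and note that $L_1/L_0\to1$.

(b) Suppose that an edge of duration $t$ starts with length $\ell$, where
$\ell/L_0\to1$. The final length is the sum of $\ell$ independent family sizes
and a tight contribution from the immortal link. A family has size $0$ with
probability $\mu\beta$, and size $k\geq1$ with probability
$(1-\mu\beta)(1-\lambda\beta)(\lambda\beta)^{k-1}$, where
$\beta=(1-e^{(\lambda-\mu)t})/(\mu-\lambda e^{(\lambda-\mu)t})$; see
\cite{tkf}. Its mean is $1-O(1/\bar L)$. As $\lambda\to\mu$ this law
converges, with uniformly geometric tails, to an aperiodic law of variance
$2\mu t$. The modulus of its characteristic function is thus at most
$e^{-c\theta^2}$ on $[-\pi,\pi]$, for a fixed $c>0$. Fourier inversion gives
the local central limit theorem for the increment along the edge, with mean
$o(\sqrt{L_0})$ and variance $2\mu tL_0(1+o(1))$.

Add uniform variables at all non-root vertices and multiply over the edges.
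The joint density of the normalized lengths then converges pointwise to the
required Gaussian density, and Scheff\'e's lemma completes the proof.
\end{proof}

\begin{cor}
\label{cor:dist}
Suppose that an estimated tree gives the distance between two random leaves of
$T_n$ with an error that is $o(a_n)$ in probability. Then the estimator is
consistent.
\end{cor}

\begin{proof}
After division by $a_n$, the subtree on four random leaves converges to $R_4$,
whose edge lengths are positive. So the relative error in a distance tends to
zero. A quartet has topology $ij|kl$ exactly when $d(i,j)+d(k,l)$ is strictly
the smallest of the three such sums. The margin is twice the length of its
middle edge, which is of order $a_n$.
\end{proof}

\section{Invertibility based on lengths and dates}
\label{sec:dated}

In this section we prove the positive half of Theorem~\ref{thm:main}(a).

\begin{thm}
\label{thm:dated}
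Let $m\geq4$ and $\bar L/\sqrt n\to\infty$. For every $\varepsilon>0$ there is
an algorithm that computes a tree from the lengths and the dates in $O(n^2)$
arithmetic operations and has the following property. For all large $n$, the
distance between two random leaves is correct to within $\varepsilon a_n$ with
probability at least $1-\varepsilon$. In particular, a consistent estimator
exists.
\end{thm}

Surplus loci can be ignored, so let $m=4$. The proof rests on three
observations.

\begin{enumerate}
\item Leaves sampled at about time $t$ show where the lineages alive at time
$t$ are in $\R^4$. We trace the ancestry of a leaf backwards through these
clouds of points, choosing each predecessor at random with Gaussian weights.

\item We do not try to show that the individual choices are right. We use the
fact that, averaged over the tree, the traced path has {\em exactly} the law
of a Brownian motion observed at discrete times.

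\item Colour the lineages red or blue according to their position at some
past time. A path traced through the red clouds alone is then a Brownian
motion independent of the blue lineages, and in four dimensions it stays at a
positive distance from them. So the blue clouds make almost no difference to
the trace, and the algorithm does not need to know the colours.
\end{enumerate}

The backward step has the same form as backward simulation in particle
smoothing \cite{gdw}.

\subsection*{The algorithm}

There are four small parameters $\Delta,\eta,\delta,\gamma$, where
$\Delta/\delta$ is an integer and $\gamma<\delta$. They will be chosen in this
order, and do not depend on $n$.

\begin{enumerate}
\item Compute the points $(t_i,x_i)$ of (\ref{eq:data}). Draw $c$ from the
density $2c^{-2}$ on $[1,2]$, and replace each point by
$(ct_i,\sqrt c\,x_i)$. Divide $\R^4$ into cubes of side $\eta$, placing the
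grid uniformly at random.

\item For $k\geq1$, let $S_k$ be the set of leaves $j$ with
$k\delta\leq t_j<k\delta+\gamma$.

\item For each leaf $i$ construct a {\em trace}, starting at
$(t,x)=(t_i,x_i)$. While $t>\delta$, let $k\delta$ be the largest multiple of
$\delta$ strictly below $t$. Choose $j\in S_k$ with probability proportional
to $p_{t-k\delta}(x_j,x)$, and move to $(k\delta,x_j)$.

\item The {\em code} of $i$ is the list of the cubes occupied by its trace at
those of the times $\Delta,2\Delta,\dots$ that are less than $t_i$. If the
trace meets an empty $S_k$, the code is empty.

\item Form the tree in which the leaf $i$ has height $t_i$, and two leaves
diverge at height $l\Delta$ when the longest common prefix of their codes has
$l$ entries. Multiply its edge lengths by $a_n/c$.
\end{enumerate}

The sets $S_k$ are disjoint, so each trace costs $O(n)$ operations.

\subsection*{The algorithm with infinitely many leaves}

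Given a tree or a forest with measures $(X_t)$, the {\em ideal trace} moves
from $(t,x)$ to $(k\delta,z)$, where $k$ is as in Step~3 and $z$ is drawn with
probability proportional to
\[
p_{t-k\delta}(z,x)\,X_{k\delta}(dz).
\]
In a forest we continue it down to time zero. Let $\PP'$ be the measure $\N_0$
conditioned on $1\leq c\leq2$. This is the law of $(\T,Z)$ after the rescaling
in Step~1.

\begin{lem}
\label{lem:ideal}
Let $n\to\infty$ and then $\gamma\to0$. The joint law of the scaled dates, the
scaled true divergence time and the codes of two random leaves converges. The
limit is the corresponding law for two points drawn in proportion to $\nu$
under $\PP'$, with codes computed from ideal traces and an independent
uniformly placed grid.
\end{lem}

\begin{proof}
The leaves $2,\dots,n$ are exchangeable. Hence the average of a bounded
function over all the points $(t_i,x_i)$ differs from its average over the
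first $k$ points by $O(k^{-1/2})$ in $L^2$, uniformly in $n\geq k$. By
Lemma~\ref{lem:lengths}(a), the empirical measure of the points therefore
converges in distribution to a multiple of $dt\,X_t(dz)$, translated by
$-Z_1$. The convergence is joint with that of the two chosen points and their
divergence time. By Skorokhod's theorem we may assume that it is almost sure.

The translation may be ignored. Traces commute with translations, and a
translate of the grid is still uniformly placed and independent of the tree.

The empirical measure of the positions in $S_k$ converges to a multiple of
$\gamma^{-1}\int_{k\delta}^{k\delta+\gamma}X_t\,dt$, and this tends to
$X_{k\delta}$ as $\gamma\to0$. Only the finitely many $k$ with $k\delta$ below
the height of one of the two points are used. For these, $X_{k\delta}\neq0$ by
(B3). The weights are positive, bounded and continuous, so the law of a trace
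depends continuously on these measures and on its starting point. Finally, the
two heights are almost surely not multiples of $\delta$, and the limiting
traces almost surely avoid the faces of the cubes.
\end{proof}

\subsection*{The ideal trace finds the ancestor}

\begin{prop}
\label{prop:trace}
Consider a forest in $\R^4$ started from a finite measure $\pi$, and let $A$
be open. Call the trees rooted in $A$ red and the others blue, and write
$X=X^r+X^b$ accordingly. For $t>0$, let $q_\delta(x)$ be the probability,
given $X$, that the ideal trace from $(t,x)$ is outside $A$ at time zero. Then
\[
\E\int q_\delta(x)\,X^r_t(dx)\longrightarrow0\qquad\text{as }\delta\to0 .
\]
\end{prop}

\begin{proof}
The red and the blue forest are independent. Let $0=s_0<\dots<s_K=t$ be the
times visited by the trace, so that $s_k=k\delta$ for $k<K$. Write
$p^{(k)}=p_{s_k-s_{k-1}}$, and put
\[
r_k(x)=\int p^{(k)}(z,x)\,X^r_{s_{k-1}}(dz),\qquad
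b_k(x)=\int p^{(k)}(z,x)\,X^b_{s_{k-1}}(dz),
\]
\[
Q_k(x,dz)=\frac{p^{(k)}(z,x)\,X^r_{s_{k-1}}(dz)}{r_k(x)} .
\]
If $X^r_{s_{k-1}}=0$, then all later red measures vanish too, and we read
quotients by $r_k$ as zero.

The {\em red trace} $x_K,x_{K-1},\dots,x_0$ is the chain that uses the kernels
$Q_K,\dots,Q_1$. It ends in $A$. A step of the ideal trace from $(s_k,x)$ is a
mixture in which $Q_k(x,\cdot)$ has weight $r_k(x)/(r_k(x)+b_k(x))$. The two
traces can therefore be coupled so that, given the red trace, they differ with
probability at most
\begin{equation}
\label{eq:couple}
\min\Bigl\{1,\ \sum_{k=1}^K\frac{b_k(x_k)}{r_k(x_k)}\Bigr\}.
\end{equation}

We next find the mean law of the red trace. Define random measures by
$\Lambda_0=\pi|_A$ and
\[
\Lambda_k(dx_0\cdots dx_k)=
X^r_{s_k}(dx_k)\,Q_k(x_k,dx_{k-1})\cdots Q_1(x_1,dx_0).
\]
Let $\F_k$ be generated by the whole blue forest and by the red forest up to
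time $s_k$. By (B2) and (B3),
$\E[X^r_{s_k}(dx)\mid\F_{k-1}]=r_k(x)\,dx$. The kernels $Q_1,\dots,Q_k$ are
$\F_{k-1}$-measurable, and the factor $r_k$ cancels the denominator of $Q_k$.
Hence
\begin{equation}
\label{eq:key}
\E[\Lambda_k(dx_0\cdots dx_k)\mid\F_{k-1}]
=\Lambda_{k-1}(dx_0\cdots dx_{k-1})\;p^{(k)}(x_{k-1},x_k)\,dx_k .
\end{equation}
Iterating (\ref{eq:key}) has two consequences.
\begin{enumerate}
\item[(i)] Given the blue forest, the mean of $\Lambda_K$ is the law of
$(B_{s_0},\dots,B_{s_K})$, where $B$ is a Brownian motion with initial measure
$\pi|_A$.
\item[(ii)] For every $\F_{k-1}$-measurable random function $g\geq0$,
\[
\E\int g(x_k)\,d\Lambda_K=\E\int g(x_k)\,d\Lambda_k=\E\int g(x)r_k(x)\,dx .
\]
\end{enumerate}

Fix $\rho>0$. Let $D_k$ be the set of points at distance more than $\rho$ from
the support of $X^b_{s_{k-1}}$. We bound (\ref{eq:couple}) by $1$ if
$x_k\notin D_k$ for some $k$, and by the sum otherwise. This gives
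\begin{equation}
\label{eq:twoterms}
\E\int q_\delta\,dX^r_t\leq
\E\,\Lambda_K(x_k\notin D_k\text{ for some }k)
+\sum_{k=1}^K\E\int\one_{D_k}(x_k)\frac{b_k(x_k)}{r_k(x_k)}\,d\Lambda_K .
\end{equation}
By (ii), the $k$-th term of the sum is at most
\[
\E\int_{D_k}b_k(x)\,dx\leq\pi(\R^4)\,\PP(\sqrt\delta\,|\xi|>\rho),
\]
where $\xi$ is a standard Gaussian vector. As $K\leq t/\delta+1$, the sum
tends to zero with $\delta$.

Let $G$ be the union of $\{0\}\times A^c$ and the graphs of the blue trees. It
contains $\{s\}\times\operatorname{supp}X^b_s$ for every $s\geq0$. Let
$\Gamma=\{(s,B_s):0\leq s\leq t\}$, with $B$ independent of the blue forest.
By (i), the first term of (\ref{eq:twoterms}) is at most
\[
\int_A\PP\bigl(\operatorname{dist}(\Gamma,G)\leq\rho+\delta\mid B_0=x\bigr)\,
\pi(dx).
\]
By Lemma~\ref{lem:polar} in the appendix, $\operatorname{dist}(\Gamma,G)>0$
almost surely for every $x\in A$. Letting $\delta\to0$ and then $\rho\to0$
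proves the proposition.
\end{proof}

\subsection*{Identifying the tree}

We work first in the limit described by Lemma~\ref{lem:ideal}. The {\em true
code} of a point of the tree lists the cubes that contain the positions of its
ancestors at the heights $\Delta,2\Delta,\dots$.

Let two random points diverge at height $\tau$. Their true codes agree up to
that height. At the first multiple of $\Delta$ after $\tau$, either one of the
codes has ended, or the two ancestors are almost surely at different
positions. So, given $\Delta$, we can choose $\eta$ such that with probability
at least $1-\varepsilon/3$ the longest common prefix of the true codes has
exactly $\lfloor\tau/\Delta\rfloor$ entries.

Now fix the grid, a positive multiple $s$ of $\Delta$, and $H>s$. Under the
measure $\N_0(d\T)\,\nu(d\sigma)$, consider the event that $s<h(\sigma)\leq H$
and that the ideal trace of $\sigma$ is in the wrong cube at time $s$. By
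(B2), $X_s$ gives no mass to the faces of the cubes. By (B3), the measure of
the event is therefore
\[
\N_0\Bigl[\sum_A\int_0^{H-s}e_\delta(X_s,A,t)\,dt\Bigr].
\]
Here $A$ runs over the open cubes, and $e_\delta(\pi,A,t)$ is the expectation
in Proposition~\ref{prop:trace}. We have $e_\delta(\pi,A,t)\leq\pi(A)$ and
$\N_0[X_s(\R^4)]=1$. By dominated convergence, the measure tends to zero as
$\delta\to0$. The same is true after averaging over the grid.

The joint law of a tree under $\PP'$ and a random point on it has a bounded
density with respect to $\N_0(d\T)\,\nu(d\sigma)$. For large $H$ the point is
unlikely to be higher than $H$, and there are only finitely many $s$ below
$H$. So we can choose $\delta$ such that both ideal codes are true with
probability at least $1-\varepsilon/3$.

Finally, choose $\gamma$ by Lemma~\ref{lem:ideal}. For all large $n$, with
probability at least $1-\varepsilon$, the divergence time found in Step~5 is
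within $\Delta$ of the true one. The error in the distance is then at most
$2\Delta a_n$, and we take $\Delta=\varepsilon/2$. If $\varepsilon$ is allowed
to decrease sufficiently slowly with $n$, Corollary~\ref{cor:dist} gives a
consistent estimator. This proves Theorem~\ref{thm:dated}.\qed

\medskip
The {\em historical process} of a forest is the family of measures $H_t$ on
continuous paths $y:[0,t]\to\R^m$ obtained by recording the ancestral path of
each element of mass of $X_t$. The following is the case left out of
\cite{bp}.

\begin{cor}
\label{cor:historical}
For super-Brownian motion in $\R^4$ started from any finite measure, $H_t$ is
almost surely a measurable function of $(X_u)_{u\leq t}$.
\end{cor}

\begin{proof}
Let $s\in(0,t)$ be rational, let $A$ be an open dyadic cube, and let $s/\delta$
be an integer. The probability $f_\delta(x)$ that the ideal trace from $(t,x)$
is in $A$ at time $s$ depends only on $x$ and $(X_u)_{u\leq t}$. Apply
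Proposition~\ref{prop:trace} at time $s$ to all the dyadic cubes of the same
size. It shows that $f_\delta(y_t)\to\one_A(y_s)$ in $L^1$ of the measure
$\PP(d\omega)H_t(dy)$. The countably many indicators $\one_A(y_s)$ determine
$y$ almost everywhere. So $H_t$ is the image of $X_t$ under a map that depends
only on $(X_u)_{u\leq t}$.
\end{proof}

\section{Invertibility based on lengths alone}
\label{sec:undated}

Without dates we have the following result.

\begin{thm}
\label{thm:undated}
Let $m\geq8$ and $\bar L/\sqrt n\to\infty$. Then there is a consistent
estimator that uses only the sequence lengths.
\end{thm}

The idea, which is Croydon's \cite{croydon}, is that the limiting cloud of
points is itself a tree, and that the duration of a Brownian path can be read
from its image.

\begin{proof}
The closure of the sequence $Y=(Z_i-Z_1)_{i\geq1}$ is $Z(\T)-Z_1$. By
Lemma~\ref{lem:injective} and compactness, this set is homeomorphic to $\T$.
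It thus contains a unique arc from $Y_2$ to $Y_3$, and this arc is a Brownian
path of duration $d(2,3)$.

Walk along the arc, and make a mark whenever the first coordinate has changed
by $2^{-k}$ since the previous mark. The number $M_k$ of marks does not depend
on the parametrization. For Brownian motion, the times between marks are
independent with mean $4^{-k}$ and variance $O(16^{-k})$. By Chebyshev's
inequality and the Borel--Cantelli lemma, $4^{-k}M_k\to d(2,3)$ almost surely.
Two copies of the model that are conditionally independent given $Y$ thus have
the same value of $d(2,3)$. So $d(2,3)$ is a measurable function of $Y$.

It follows that for each $\varepsilon>0$ there are an integer $k$ and a
continuous function $f$ such that $|f(Y_1,\dots,Y_k)-d(2,3)|<\varepsilon$ with
probability more than $1-\varepsilon$. For leaves $i,j>k$ of $T_n$, put
\[
\tilde d(i,j)=a_nf(x_1,x_i,x_j,x_4,\dots,x_k),
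\]
and put $\tilde d=0$ for the remaining pairs. By exchangeability and
Lemma~\ref{lem:lengths}(a), for large $n$ the error for a random pair is less
than $\varepsilon a_n$ with probability more than $1-\varepsilon$. Let
$\varepsilon$ decrease sufficiently slowly with $n$.

It remains to turn $\tilde d$ into a tree. Let $D(d',d'')$ be the average of
$\min\{1,|d'-d''|/a_n\}$ over pairs of leaves. Choose a tree with rational
edge lengths whose metric $\hat d$ minimizes $D(\hat d,\tilde d)$ to within
$1/n$. If $d_n$ is the metric of $T_n$, then
$D(\hat d,d_n)\leq2D(\tilde d,d_n)+1/n$, which tends to zero in probability.
Corollary~\ref{cor:dist} now applies.
\end{proof}

\section{Fewer loci}
\label{sec:fewer}

The next theorem completes the proof of Theorem~\ref{thm:main}.

\begin{thm}
\label{thm:fewer}
There is an absolute constant $c_0>0$ with the following property. Suppose
that either $m\leq3$ and the dates are given, or $m\leq7$ and they are not.
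Let $n\geq4$, and let $\bar L$ be sufficiently large in terms of $n$ and the
$\mu_j$. Then every estimator gives four random leaves a wrong topology with
probability at least $c_0$.
\end{thm}

In low dimensions, distant parts of the tree come close together in $\R^m$. We
cut the tree and rejoin it at such a place. This changes a quartet but hardly
moves the data. With dates, the cut and the join must be at the same height,
and the operation is a subtree prune and regraft. Without dates, we may use a
tree bisection and reconnection, and this extra freedom is what raises the
threshold to eight. See \cite{as} for the two operations, and \cite{ew} for
the invariance of the continuum random tree under regrafting.

\subsection*{Reduction to Brownian data}

Additional loci can only help, so we take $m=3$ with dates and $m=7$ without.
We also give the estimator the root lengths, which are independent of the
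tree. The leaf lengths can be recovered from the root lengths and the array in
Lemma~\ref{lem:lengths}(b). Up to an error in probability that vanishes as
$\bar L\to\infty$, uniformly over estimators, we may therefore replace the
lengths by the leaf values of Brownian motion on $T_n$. By
Lemma~\ref{lem:scale}, these data can be simulated from the same data on
$R_n$, by drawing $C_n$ independently.

So let $Y=(h(i),Z_i)_{i\leq n}$ in the case with dates, and $Y=(Z_i)_{i\leq n}$
in the other case. The leaves are exchangeable, so it suffices to treat the
quartet $\{1,2,3,4\}$. If $g(Y)$ is the probability that an estimator reports
$12|34$, its probability of error on this quartet is at least
\[
e(g)=\E\bigl[(1-g(Y))\one_{12|34}\bigr]+\E\bigl[g(Y)\one_{13|24}\bigr].
\]
We must bound $e(g)$ below, uniformly in $n$ and in measurable $g$ with values
in $[0,1]$. Such functions can be approximated in $L^1$ of the law of $Y$ by
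Lipschitz functions with values in $[0,1]$. We may therefore assume that $g$
is Lipschitz, provided that the bound does not depend on the Lipschitz
constant.

\subsection*{Cutting and rejoining with dates}

Draw one more point $a$ from $\nu$. Let $\mathcal A$ be the following event
concerning the rooted subtree on $1,2,3,4,a$.
\begin{itemize}
\item Its topology is $(((1,2),(a,3)),4)$. We write $q$ for the parent of $1$
and $2$, $r$ for the parent of $a$ and $3$, and $o$ for the parent of $q$ and
$r$.
\item The edges $oq$ and $or$ have length at least $1$, and
$h(q)<h(a)<h(1)$.
\end{itemize}
On $\mathcal A$, let $s$ be the ancestor of $1$ at height $h(a)$. Put
$V=Z_a-Z_s$ and $\ell=1$.

In the tree spanned by the root and $1,\dots,n,a$, cut at $s$. Attach the
upper piece to the point $a$, and give the name $a$ to the stump left at $s$.
This operation changes neither the heights of the vertices nor the total
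length. The heights are related to the edge lengths by a linear map of
determinant $\pm1$. By (\ref{eq:aldous}), the operation preserves measure.

\subsection*{Cutting and rejoining without dates}

Draw two more points $a,b$ from $\nu$. Now let $\mathcal A$ be the following
event concerning the unrooted subtree on $1,2,3,4,a,b$.
\begin{itemize}
\item Its internal vertices form a path $p,q,o,r$. The leaves $1,a$ are
adjacent to $p$, the leaf $2$ to $q$, the leaf $4$ to $o$, and the leaves
$3,b$ to $r$.
\item The edges $oq$ and $or$ have length at least $1$.
\end{itemize}
On $\mathcal A$, put $V=Z_a-Z_b$, and let $\ell$ be the length of $pq$. Mark a
point $s$ on $pq$ according to length measure, which has total mass $\ell$.

In the tree spanned by the root and $1,\dots,n,a,b$, cut at $s$ and glue $a$
to $b$. The glued point becomes the new mark. Give the name $a$ to the cut end
on the side of $p$, and the name $b$ to the other cut end. The edges,
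subdivided at the mark, are merely rearranged. By (\ref{eq:aldous}), the
operation preserves the measure on marked trees.

\subsection*{The effect on the data}

Let $\mathcal A^*$, $V^*$ and $\ell^*$ be defined in the same way with the
labels $2$ and $3$ interchanged. In both cases the operation is a bijection
from $\mathcal A$ to $\mathcal A^*$. Its inverse is the same operation with
these labels interchanged. The quartet is $12|34$ on $\mathcal A$ and $13|24$
on $\mathcal A^*$.

Let every segment of the tree keep its Brownian increments during the
operation. The result is a Brownian motion on the new tree. The piece that
contains the root stays in place, and the other piece is translated by $\pm V$.
The two cut ends coincided before the operation, so afterwards $|V^*|$ equals
the old $|V|$. In the case with dates, the dates do not change.

For $0<\varepsilon\leq1$, define
\[
w=\varepsilon^{-m}\,\ell\,\one_{\mathcal A}\,\one_{\{|V|\leq\varepsilon\}},
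\]
and define $w^*$ correspondingly. Where $w>0$, the operation moves each
observed leaf by at most $\varepsilon$. Therefore
\begin{equation}
\label{eq:swap}
\bigl|\E[w\,g(Y)]-\E[w^*g(Y)]\bigr|\leq K_g\,\varepsilon\,\E w ,
\end{equation}
where $K_g$ does not depend on $\varepsilon$.

\subsection*{Computing two moments}

Let $w'$ be defined like $w$, on the same tree and with the same leaves
$1,2,3,4$, but with a fresh extra point $a'$, or fresh extra points $a',b'$.

\begin{lem}
\label{lem:moments}
There are absolute constants $c_1>0$ and $C_1<\infty$ such that $\E w\geq c_1$
and $\E[ww']\leq C_1$ for all $0<\varepsilon\leq1$.
\end{lem}

\begin{proof}
Let $S$ be the total length of the tree spanned by the root, the leaves
$1,2,3,4$ and all the extra points. Given this tree, $V$ is the increment of
$Z$ along a path that contains $oq$. Each of its coordinates has variance
between $1$ and $S$. Hence $\E w$ is at least a constant times
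$\E[\ell\,\one_{\mathcal A}S^{-m/2}]$, which is positive.

If $ww'>0$, the paths that define $V$ and $V'$ both traverse $oq$, the middle
edge of the quartet, and they do so in the same direction. Let $u\geq1$ be the
length of their common part, and let $u+y$ and $u+y'$ be their lengths. The
covariance matrix of one coordinate of $(V,V')$ has determinant
\[
(u+y)(u+y')-u^2\geq y+y'.
\]
The density of $(V,V')$ is thus at most $(y+y')^{-m/2}$. Since
$\ell,\ell'\leq S$, we obtain
\[
\E[ww']\leq C\,\E\bigl[S^2\,\Sigma^{-m/2}\bigr].
\]
Here $\Sigma$ is the sum of the lengths of the pendant edges of the extra
points. We have used that each of these edges lies on exactly one of the two
paths, so that $y+y'\geq\Sigma$.

By (\ref{eq:aldous}), the last expectation is finite if $m/2$ is less than the
number of these edges. With dates there are two of them, and $3/2<2$. Without
dates there are four, and $7/2<4$.
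\end{proof}

\subsection*{Bounding the error}

Let $F$, with $0\leq F\leq1$, be a function of $R_n$ and $Y$. Let $W_J$ be the
average of $J$ copies of $w$, each with its own extra points. By
exchangeability and the Cauchy--Schwarz inequality,
\[
\E[wF]=\E[W_JF]\leq(\E W_J^2)^{1/2}(\E F)^{1/2}.
\]
For fixed $\varepsilon$ we have $\E w^2<\infty$, so $\E W_J^2\to\E[ww']$ as
$J\to\infty$. Hence $\E[wF]\leq(C_1\E F)^{1/2}$, and the same holds for $w^*$.

We apply this to $w$ with $F=(1-g)\one_{12|34}$, and to $w^*$ with
$F=g\one_{13|24}$. Together with (\ref{eq:swap}) it gives
\[
(1-K_g\varepsilon)\,\E w\leq\E[w(1-g)]+\E[w^*g]\leq2\sqrt{C_1e(g)} .
\]
Letting $\varepsilon\to0$, we find that $e(g)\geq c_1^2/(4C_1)$.
Theorem~\ref{thm:fewer} follows with $c_0=c_1^2/(8C_1)$.\qed

\section{Discussion}
\label{sec:discussion}

Observed sequence lengths can determine a tree, as proposed in \cite{thatte},
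provided that there are many taxa and a few loci. For the uniform tree the
number of loci is four with dates and eight without. The proofs apply
unchanged to the nested trees $R_n$, with $a_n=1$ and $\bar L\to\infty$. In
that form the result concerns one tree that is sampled more and more densely,
and it says when adding taxa can replace adding characters. The same
thresholds hold for independent continuous traits under the Brownian model of
\cite{fel}, since the lengths enter only through Lemma~\ref{lem:lengths}.
Moreover, the positive results use the law of the tree only through the
convergence of its finite subtrees. They therefore hold for other models with
the same limit, such as the uniform tree with equal edge lengths
\cite{aldous}.

The results have limits. We recover almost all quartets and path lengths, not
every edge. Leaves must be present at all depths, and nothing is claimed for
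trees whose leaves are contemporaneous. The rates are assumed known. We have
given no rate of convergence and no explicit values for the parameters of the
algorithm. The integrals in Lemma~\ref{lem:moments} diverge only
logarithmically at $m=4$ and $m=8$, which suggests that the best error there
is of order $1/\log n$, but we have not proved this. It would also be useful
to have an explicit algorithm for eight loci, and to know whether
Theorem~\ref{thm:fewer} holds for every $\bar L$.

\section*{Appendix: A Brownian path misses a forest}

The purpose of this appendix is to supply the one step of
Proposition~\ref{prop:trace} that depends on the dimension. The fact belongs
to the known theory of polar sets for super-Brownian motion; see
\cite{dynkin,bp}. For completeness we prove it, by the test function method of
Baras and Pierre \cite{baras}.

\begin{lem}
\label{lem:polar}
Consider a forest in $\R^4$ started from a finite measure carried by a closed
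set $F$. Let $G$ be the union of $\{0\}\times F$ and the graphs of its trees.
Let $B$ be an independent Brownian motion started outside $F$. Then, for each
$t>0$, the set $\{(s,B_s):0\leq s\leq t\}$ is almost surely at a positive
distance from $G$.
\end{lem}

\begin{proof}
By (B2), only finitely many of the graphs have diameter more than a given
positive number. So $G$ is closed, and it is enough to show that the two sets
are disjoint. This is clear at time zero. Fix $0<t_0<t/2$, and put
$\Gamma=\{(s,B_s):2t_0\leq s\leq t\}$. We show that $G$ almost surely misses
$\Gamma$.

\smallskip
{\em Step 1: a cut-off function.} Use the metric
$\max\{|s-s'|^{1/2},|x-x'|\}$ on $\R\times\R^4$, and let $\Gamma_r$ be the
open $r$-neighbourhood of $\Gamma$. Each time section of $\Gamma_r$ lies in a
ball whose radius is $r$ plus the oscillation of $B$ over a time $2r^2$. The
expected volume of $\Gamma_r$ is therefore $O(r^4)$. By Fatou's lemma, for
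almost every $B$ there is a sequence $r_j\downarrow0$ along which the volume
of $\Gamma_{3r_j}$ is $O(r_j^4)$. Fix such a $B$. We may assume that
$9r_1^2<t_0$ and $3r_{j+1}<r_j$.

For a smooth function $\chi$, write
\[
\mathcal D\chi=|\partial_s\chi|+|\nabla^2\chi|+|\nabla\chi|^2,
\]
where $\nabla$ is the spatial gradient and $\nabla^2$ the Laplacian. Smooth
the indicator of $\Gamma_{2r_j}$ at the scale $r_j^2$ in time and $r_j$ in
space. This gives a function $0\leq\chi_j\leq1$ that equals $1$ on
$\Gamma_{r_j}$, vanishes outside $\Gamma_{3r_j}$, and has
$\mathcal D\chi_j=O(r_j^{-2})$. Thus $\iint(\mathcal D\chi_j)^2=O(1)$. The
derivatives of different $\chi_j$ have disjoint supports. The average
$\chi=(\chi_1+\dots+\chi_J)/J$ therefore satisfies
\begin{equation}
\label{eq:energy}
\iint(\mathcal D\chi)^2=O(1/J).
\end{equation}
It equals $1$ on a neighbourhood of $\Gamma$ and vanishes at time $t_0$.

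\smallskip
{\em Step 2: a bound on the hitting measure.} Let $\varphi\geq0$ be smooth,
positive on $\Gamma$, and supported where $\chi=1$. Let $v$ be as in (B4). For
$s\geq t_0$ this function is bounded and integrable, it vanishes for large
$s$, and it solves $\partial_sv+\frac12\nabla^2v=\kappa v^2-\varphi$. Put
$\zeta=1-\chi$, so that $\varphi\zeta=0$. Testing the equation against
$\zeta^4$ on $s\geq t_0$ gives
\begin{align*}
\int v(t_0,x)\,dx+\kappa\iint v^2\zeta^4
&=\iint v\,\bigl(\tfrac12\nabla^2-\partial_s\bigr)\zeta^4
\ \leq\ 6\iint v\zeta^2\,\mathcal D\chi\\
&\leq\kappa\iint v^2\zeta^4+\frac9\kappa\iint(\mathcal D\chi)^2 .
\end{align*}
By (\ref{eq:energy}), $\int v(t_0,x)\,dx=O(1/J)$, uniformly in $\varphi$.

Let $u(x)$ be the $\N_x$-measure of the trees whose graph, shifted to start at
time $t_0$, meets $\Gamma$. For such a tree
$\int\varphi(t_0+h,Z)\,d\nu>0$, because $\nu$ has full support and $(h,Z)$ is
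continuous. Replace $\varphi$ by $\theta\varphi$ and let $\theta\to\infty$.
Monotone convergence gives $\int u(x)\,dx=O(1/J)$. As $J$ is arbitrary, $u=0$
almost everywhere.

\smallskip
{\em Step 3: the forest.} By (B3), the expected number of subtrees above
height $t_0$ whose graphs meet $\Gamma$ is $\E\int u\,dX_{t_0}$. This is zero,
since the mean of $X_{t_0}$ has a density by (B2). Letting $t_0\to0$ along a
sequence completes the proof.
\end{proof}

\end{document}
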